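# Verifying Controllers with Bayesian Optimization: A Short Proof by Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization can search a simulator for environments in which a controller violates a logical safety specification. The main theorem of Ghosh, Berkenkamp, Ranade, Qadeer and Kapoor states that the same search can certify, with high probability, that no such environment exists. Its proof imports a concentration inequality for infinite-dimensional martingales. In this paper, we give a self-contained proof from Bessel's inequality, the convolution of two scalar Gaussians, and Ville's inequality. It needs no covariance operators, no function-space mixtures and no separate bound on the bias, and it allows arbitrary dependence between the noise on different predicates. We also show that the published confidence scaling is valid exactly when the noise variance of the Gaussian process model is at least $1/8$. Below this value the published statement is false, and we prove it with a corrected scaling.

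## I. Introduction

A controller that passes many simulated tests may still fail in an environment that was never tried. Ghosh et al. [1] address this by modeling each predicate of a safety specification with a Gaussian process (GP). They declare the system verified once a pessimistic estimate of the specification is positive everywhere. The difficulty in justifying this rule is that the tested environments depend on earlier measurement noise. In [1], that difficulty is delegated to the confidence bounds of [2], [3].

In this paper, we prove the guarantee from first principles.

Early confidence bounds for adaptive measurements tracked the estimation error, in the norm defined by the posterior, through a recursion [4], [5]. The sum that we track is a version of theirs. However, their analysis assumes bounded noise and loses logarithmic factors.

Sharper bounds come from the method of mixtures [6], [7]. For kernels, it has been carried out with an infinite-dimensional Gaussian mixture [2], [7] and with finite-dimensional mixtures followed by a limit [8]. Flynn and Reeb [9] mix over the values at the measured points and then optimize over an ellipsoid of functions. For one predicate, the interval width that we obtain is theirs. The connection to likelihood ratios is developed in [10].

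The closest and shortest earlier argument that we know is due to Maran and Szepesvári [11, Lemma C.2]. They establish the supermartingale property one step at a time with an auxiliary scalar Gaussian, and our Lemma 2 is the same device. However, their process is defined through the inverse of a covariance operator. This inverse has to be updated, and the result has to be translated into a bound on the GP error.

We replace that part of the argument with a single use of Bessel's inequality. The geometry behind it is classical. It underlies the innovations approach to filtering [12], the interpolation bound of Golomb and Weinberger [13], and its extension to noisy data [14]. Our Lemma 1 combines a bound of this kind with the ridge regression identity of Zhdanov and Kalnishkan [15], and obtains both in one step. We contribute:

- A short, self-contained proof of the verification theorem of [1].
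- A supermartingale that covers all predicates at once, without a union bound or independence between their noise terms.
- The exact range in which the scaling of [1] is valid, and a scaling that is always valid.

## II. Problem Statement

We consider a set $\mathbb W$ of environments and $q$ fixed, unknown predicates $\mu_i:\mathbb W\to\mathbb R$. Each $\mu_i$ has norm at most $B_i$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k_i$. The predicates determine a specification $\varphi$, and the system is safe if $\varphi(w)>0$ for all $w\in\mathbb W$.

At iteration $n$, we simulate an environment $w_n$ and observe $y_n^i=\mu_i(w_n)+\epsilon_n^i$ for every $i$. For some filtration $(\mathcal F_n)_{n\ge0}$, the environment $w_n$ is $\mathcal F_{n-1}$-measurable and each $\epsilon_n^i$ is $\mathcal F_n$-measurable. The noise is $\sigma$-sub-Gaussian with $\sigma>0$, that is,

$$
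\mathbb E\big[e^{a\epsilon_n^i}\mid\mathcal F_{n-1}\big]\le e^{a^2\sigma^2/2}\qquad\text{for all }a\in\mathbb R. \tag{1}
$$

We assume nothing about the joint law of $\epsilon_n^1,\dots,\epsilon_n^q$. For example, they may be independent or identical.

The goal is to show that an unsafe system is ever declared verified with probability at most $\delta$.

## III. Background

In this section, we recall the three components of the method in [1].

### A. Safety Specification

Conjunctions are evaluated as minima, disjunctions as maxima, and negations as sign changes. Thus $\varphi(w)$ is the value of a parse tree $\mathcal T$ whose inner nodes are $\min$ or $\max$ and whose leaves are of the form $\pm\mu_i(w)$. This value is nondecreasing in every leaf.

### B. Gaussian Process

Each predicate has a zero-mean GP model with noise variance $\lambda>0$. The choice in [1] is $\lambda=\sigma^2$, while [2] takes $\lambda$ slightly above one. We allow any value. Omitting the index $i$, the posterior mean and variance after $n\ge0$ measurements are

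$$
\begin{aligned}
m_n(w)&=\mathbf k_n(w)(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf y_n,\\
\sigma_n^2(w)&=k(w,w)-\mathbf k_n(w)(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf k_n(w)^{\mathrm T}.
\end{aligned}\tag{2}
$$

Here $\mathbf y_n=(y_t)_{t\le n}$ is a column, $\mathbf k_n(w)=(k(w,w_t))_{t\le n}$ is a row, and $\mathbf K_n=(k(w_s,w_t))_{s,t\le n}$. The mutual information between the model and the measurements is

$$
I(\mathbf y_n;\mu)=\sum_{t=1}^n\ln c_t,\qquad c_t=\sqrt{1+\sigma_{t-1}^2(w_t)/\lambda}. \tag{3}
$$

This is the chain rule for entropy [5, Lemma 5.3]. We write $\Gamma_n=\sum_i I(\mathbf y_n^i;\mu_i)$ for the total over all predicates.

### C. Bayesian Optimization

Given a scaling $\beta_n$, replace each leaf $\pm\mu_i(w)$ of $\mathcal T$ by its pessimistic prediction $\pm m^i_{n-1}(w)-\beta_n^{1/2}\sigma^i_{n-1}(w)$. Call the value of the resulting tree $L_n(w)$. This is the quantity written $\mathcal T(l_1(w),\dots,l_q(w))$ in [1]. The algorithm selects

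$$
w_n\in\operatorname*{argmin}_{w\in\mathbb W}L_n(w), \tag{4}
$$

where, as in [1], the minimum is assumed to be attained. It declares the system verified if $L_n(w_n)>0$. Theorem 1 of [1] asserts that this rule is sound, with probability at least $1-\delta$, for

$$
\beta_n^{1/2}=\sum_iB_i+4\sigma\sqrt{1+\ln(1/\delta)+\Gamma_{n-1}}. \tag{5}
$$

## IV. Verifying the Absence of Counterexamples

In this section, we explain the idea of the proof and state the guarantee.

Collect a predicate and its noise terms in one vector $z$ of a Hilbert space. Every measurement is then an inner product with $z$, and (2) describes an orthogonal projection. The past prediction errors $y_t-m_{t-1}(w_t)$ and the current error $\mu(w)-m_n(w)$, once standardized, are coordinates of $z$ in *orthogonal* directions.

The squared standardized error at any $w$ is therefore at most the part of $\|z\|^2$ that the past prediction errors have not used up. This remainder is a scalar sum with one term per measurement, and it does not depend on $w$. The conditional exponential moment of its $t$-th term, suitably scaled, is at most $c_t$. By (3), these factors multiply to the exponential of the mutual information.

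### A. Theoretical Results

**Theorem 1.** *Assume the setting of Sec. II. Fix $\lambda>0$ and $\delta\in(0,1)$, select $w_n$ by (4), and let*

$$
\beta_n\ \ge\ \sum_iB_i^2+\frac{2\sigma^2}{\lambda}\big(\Gamma_{n-1}+\ln(1/\delta)\big). \tag{6}
$$

*With probability at least $1-\delta$, the following holds for all $n\ge1$ jointly: if $L_n(w_n)>0$, then $\inf_{w\in\mathbb W}\varphi(w)>0$. In particular, this holds for the scaling (5) whenever $\lambda\ge1/8$.*

The complete proof is in the appendix. The restriction in the last sentence cannot be removed, because Sec. V-B shows that (5) is unsound for every $\lambda<1/8$. Theorem 1 therefore proves the statement of [1] for every $\lambda$ for which it is true. For the model $\lambda=\sigma^2$ at an arbitrary noise level, it suffices to replace the factor $4\sigma$ in (5) by $\sqrt2$.

## V. Evaluation

In this section, we compare the proof with earlier ones and examine the range of validity of (5).

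### A. Comparison with Existing Proofs

Let $k_w=k(\cdot,w)$. The shortest earlier route [11] works with the operator $V_n=\lambda\,\mathrm{id}+\sum_t k_{w_t}\otimes k_{w_t}$ and the function $\zeta_n=\sum_t\epsilon_tk_{w_t}$. Written out in full for one predicate, it has five steps:

1. Rewrite the posterior mean and variance in terms of $V_n^{-1}$.
2. Split the error into a bias term and a noise term, and bound each.
3. Compute the increment of $\langle\zeta_n,V_n^{-1}\zeta_n\rangle$ from the rank-one update of $V_n^{-1}$.
4. Evaluate a scalar Gaussian integral.
5. Apply Ville's inequality.

We keep the last two steps and replace the first three by Lemma 1, which applies Bessel's inequality directly to (2). The proofs in [2], [7], [8] also separate bias from noise, and they need higher-dimensional Gaussian integrals. The proof in [9] avoids the separation, but it uses an $n$-dimensional integral, the operator $V_n$, and an optimization over an ellipsoid.

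For several predicates, a union bound would add a term $\ln q$ that is absent from (5). To avoid it, [1] builds one GP on $\mathbb W\times\{1,\dots,q\}$. That construction requires each noise term to remain sub-Gaussian given the preceding ones from the same simulation. Our inequality (11) needs only (1).

### B. Small Noise Variance

The bound of [2] requires $\lambda\ge1$, as noted in [16], and bounds for general $\lambda$ carry a factor $\sigma/\sqrt\lambda$ [7], [9]. The scaling (5) lacks the division by $\sqrt\lambda$, with the following consequence.

**Proposition 1.** *Let $\sigma>0$ and $\lambda<1/8$. There is an unsafe system satisfying the assumptions of Sec. II that, for all sufficiently small $\delta$, is declared verified under (5) with probability greater than $\delta$.*

*Proof.* Take a single environment, $q=1$, $k=1$, and $\varphi=\mu=-b$ with $B_1=b>0$. Let the noise be independent and $\mathcal N(0,\sigma^2)$. After $n$ measurements,

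$$
m_n=\frac{\sigma\sqrt n\,Z-nb}{n+\lambda},\qquad \sigma_n^2=\frac{\lambda}{n+\lambda},\qquad \Gamma_n=\tfrac12\ln(1+n/\lambda),
$$

where $Z$ is standard normal. With $\rho=\sqrt{\lambda(1+\lambda/n)}$, we have $L_{n+1}>0$ exactly when

$$
Z>\tau:=\frac b\sigma(\sqrt n+\rho)+4\rho\sqrt{1+\ln(1/\delta)+\Gamma_n}.
$$

Since $8\lambda<1$, we can fix $n$ with $8\rho^2<1$. As $\delta\to0$, the Gaussian tail gives $\Pr\{Z>\tau\}=\delta^{8\rho^2+o(1)}$, which eventually exceeds $\delta$. ∎

For example, take $\sigma=0.01$, $\lambda=\sigma^2$, $b=10^{-4}$, $\delta=0.01$ and $n=1$. Then $\tau\approx0.138$, so one measurement yields a false certificate with probability above $0.44$.

The formula for the mutual information in the appendix of [1] omits a factor $1/2$. Doubling $\Gamma_n$ in (5) affects neither Theorem 1 nor Proposition 1.

## VI. Conclusion

We proved the verification guarantee of [1] from one orthogonality argument and one scalar Gaussian average. The proof covers dependent noise across predicates. The original scaling is sound for $\lambda\ge1/8$, and (6) is sound for every $\lambda>0$.

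## Appendix: Proofs

In this section, we prove Theorem 1. Besides Bessel's inequality, we use Ville's inequality [17]: a nonnegative supermartingale with deterministic initial value $M_0>0$ stays below $M_0/\delta$ at all times with probability at least $1-\delta$.

We begin with one predicate and omit its index. With $c_t$ from (3), define

$$
d_t=\mu(w_t)-m_{t-1}(w_t),\qquad
R_n=B^2+\frac1\lambda\sum_{t=1}^n\left(\epsilon_t^2-\frac{(\epsilon_t+d_t)^2}{c_t^2}\right). \tag{7}
$$

The first lemma is deterministic, so it does not matter how the environments were chosen.

**Lemma 1.** *For all $n\ge0$ and $w\in\mathbb W$, we have $R_n\ge0$ and $(\mu(w)-m_n(w))^2\le R_n\,\sigma_n^2(w)$.*

*Proof.* Let $\mathcal H$ be the RKHS and $k_w=k(\cdot,w)$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. In the orthogonal sum $\mathcal H\oplus\mathbb R^n$, set

$$
v_t=k_{w_t}+\sqrt\lambda\,e_t,\qquad z=\mu+\frac1{\sqrt\lambda}\sum_{t=1}^n\epsilon_te_t.
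$$

Then $\langle z,v_t\rangle=y_t$ and $\langle k_w,v_t\rangle=k(w,w_t)$, and the Gram matrix of $v_1,\dots,v_t$ is $\mathbf K_t+\lambda\mathbf I$. The projection of $k_w$ onto the span of $v_1,\dots,v_t$ therefore has coefficients $\mathbf k_t(w)(\mathbf K_t+\lambda\mathbf I)^{-1}$. By (2), the residual $r_t(w)$ of this projection satisfies

$$
\langle z,r_t(w)\rangle=\mu(w)-m_t(w),\qquad \|r_t(w)\|^2=\sigma_t^2(w). \tag{8}
$$

Since $e_t$ is orthogonal to $\mathcal H$ and to $v_1,\dots,v_{t-1}$, the Gram–Schmidt process turns $v_t$ into $u_t=r_{t-1}(w_t)+\sqrt\lambda\,e_t$. By (8), $\langle z,u_t\rangle=d_t+\epsilon_t$ and $\|u_t\|^2=\lambda c_t^2$.

The vectors $u_1,\dots,u_n,r_n(w)$ are pairwise orthogonal, so Bessel's inequality gives

$$
\sum_{t=1}^n\frac{(\epsilon_t+d_t)^2}{\lambda c_t^2}+\frac{(\mu(w)-m_n(w))^2}{\sigma_n^2(w)}\ \le\ \|z\|^2\ \le\ B^2+\frac1\lambda\sum_{t=1}^n\epsilon_t^2 .
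$$

If $\sigma_n(w)=0$, we omit the second term, and (8) shows that $\mu(w)=m_n(w)$. Both claims follow. ∎

Next, we control a single term of (7).

**Lemma 2.** *Let $\epsilon$ be $\sigma$-sub-Gaussian, $d\in\mathbb R$ and $c\ge1$. Then*

$$
\mathbb E\exp\left(\frac{\epsilon^2-(\epsilon+d)^2/c^2}{2\sigma^2}\right)\le c. \tag{9}
$$

*Proof.* After dividing $\epsilon$ and $d$ by $\sigma$, we may assume $\sigma=1$. Let $G\sim\mathcal N(-d,c^2-1)$ be independent of $\epsilon$. Adding an independent standard normal variable to $G$ gives the law $\mathcal N(-d,c^2)$. In terms of densities,

$$
e^{-(x+d)^2/(2c^2)}=c\;\mathbb E_G\,e^{-(x-G)^2/2}\qquad\text{for all }x\in\mathbb R.
$$

Multiply by $e^{x^2/2}$, set $x=\epsilon$, and take expectations. By Tonelli's theorem, the left side of (9) equals $c\,\mathbb E_G\mathbb E_\epsilon\,e^{G\epsilon-G^2/2}$. The inner expectation is at most one because $\epsilon$ is sub-Gaussian. ∎

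The main theorem follows from these two lemmas.

**Theorem 1 (restated).** *Under (4) and (6), with probability at least $1-\delta$, $L_n(w_n)>0$ for any $n\ge1$ implies $\inf_w\varphi(w)>0$. The scaling (5) satisfies (6) if $\lambda\ge1/8$.*

*Proof.* Let $\kappa=\lambda/(2\sigma^2)$, and set

$$
X_n^i=e^{\kappa R_n^i},\qquad S_n=1+\sum_i(X_n^i-1).
$$

By Lemma 1 every $X_n^i$ is at least one, so $S_n\ge X_n^i$ for every $i$. The quantities $d_n^i$, $c_n^i$ and $\Gamma_n$ are $\mathcal F_{n-1}$-measurable. Applied conditionally on $\mathcal F_{n-1}$, Lemma 2 gives

$$
\mathbb E[X_n^i\mid\mathcal F_{n-1}]\le c_n^iX_{n-1}^i. \tag{10}
$$

Numbers $a_i\ge1$ satisfy $1+\sum_i(a_i-1)\le\prod_ia_i$. Hence $S_0\le e^{\kappa\sum_iB_i^2}$, and (10) yields

$$
\mathbb E[S_n\mid\mathcal F_{n-1}]\ \le\ S_{n-1}+\sum_i(c_n^i-1)X_{n-1}^i\ \le\ S_{n-1}\prod_ic_n^i. \tag{11}
$$

By (3), $\prod_ic_n^i=e^{\Gamma_n-\Gamma_{n-1}}$, so $S_ne^{-\Gamma_n}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$,

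$$
e^{\kappa R_n^i}\le S_n\le \exp\Big(\kappa\sum_jB_j^2+\Gamma_n+\ln(1/\delta)\Big)\qquad\text{for all }n\ge0\text{ and all }i.
$$

On this event, (6) gives $R_{n-1}^i\le\beta_n$, and Lemma 1 gives

$$
|\mu_i(w)-m_{n-1}^i(w)|\le\beta_n^{1/2}\sigma_{n-1}^i(w)\qquad\text{for all }n\ge1,\ i,\ w. \tag{12}
$$

Every leaf of $\mathcal T$ is thus at least its pessimistic prediction. By monotonicity of the tree and by (4), $\varphi(w)\ge L_n(w)\ge L_n(w_n)$ for all $w$. This proves the first claim.

For the second, the square of (5) is at least $\sum_iB_i^2+16\sigma^2(\Gamma_{n-1}+\ln(1/\delta))$, and $16\ge2/\lambda$ when $\lambda\ge1/8$. ∎

### A. Convergence Proof

For completeness, we also recover the convergence result from the appendix of [1]. This step is the standard argument of [5], under its normalization $k_i(w,w)\le1$.

**Theorem 2.** *In the setting of Theorem 1, assume that $k_i(w,w)\le1$ for all $i$ and $w$, and that $\beta_n$ is nondecreasing. Let $C_1=8/\ln(1+1/\lambda)$ and $\eta_n=\sqrt{C_1\beta_n\Gamma_n/n}$. With probability at least $1-\delta$, for all $n\ge1$,*

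$$
\min_{t\le n}\varphi(w_t)-\eta_n\ \le\ \max_{t\le n}L_t(w_t)\ \le\ \inf_{w\in\mathbb W}\varphi(w).
$$

*Proof.* We work on the event (12), where the second inequality was shown above. Let $s_t=\max_i\sigma_{t-1}^i(w_t)\le1$. At $w_t$, every leaf exceeds its pessimistic prediction by at most $2\beta_t^{1/2}s_t$. Since $\min$ and $\max$ are monotone and commute with adding a constant,

$$
\varphi(w_t)-L_t(w_t)\le2\beta_t^{1/2}s_t.
$$

By concavity, $s_t^2\ln(1+1/\lambda)\le\ln(1+s_t^2/\lambda)$. Summing over $t$ and using (3) gives $\sum_{t\le n}s_t^2\le C_1\Gamma_n/4$. Hence some $t\le n$ has $2\beta_t^{1/2}s_t\le\eta_n$, which proves the first inequality. ∎

Let $\gamma_{qn}\ge\Gamma_n$ be the largest mutual information obtainable from $qn$ scalar measurements. Suppose, as in [1], that $n^*$ satisfies $C_1\beta_{n^*}\gamma_{qn^*}/n^*\le\eta^2$ for an accuracy $\eta>0$, and that $\min_{t\le n}\varphi(w_t)>\eta$ for some $n\ge n^*$. On the event of Theorem 2, the system is then safe, and the algorithm has declared it verified by iteration $n^*$.
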